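# Abrupt changes in heterogeneous treatment effects under memory constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

To notice that a conditional average treatment effect (CATE) has changed, a monitor must remember something about what it was. For a Lipschitz CATE on $[0,1]^d$, a sup-norm jump $\kappa$, an outcome scale $\sigma\ge1$ and a false alarm horizon $\Gamma$, the sliding window of Madrid Padilla and Yu (2022) stores about $\sigma^2\kappa^{-d-2}\log\Gamma$ observations. We study how far this can be reduced. We assume independent observations, a known propensity score, a fixed detection probability and an at least polynomially large $\Gamma$. Computation, a clock and a random seed are free.

Let $K=\kappa^{-d}$. If $\sigma^2\ge\kappa^{2-d}$, which is automatic for $d\le2$, then the optimal delay with $S$ bits of memory, counted in observations, is

$$\frac{\sigma^2}{\kappa^{d+2}}\Big(\log\Gamma+\frac KS+\frac{K\log\Gamma}{S^{3/2}}\Big).$$

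This holds for $S\gtrsim\ell^3$, up to rounding and powers of $\ell=\log(\sigma\kappa^{-1}\log\Gamma)$. The unconstrained delay therefore needs about $(K/\log\Gamma)\vee K^{2/3}$ bits, which can be far too few to record the pre-change CATE. Without the condition on $\sigma$, the upper bound is unchanged and the lower bound holds with $S^2$ in place of $S^{3/2}$. If the propensity score is known only to accuracy $\kappa/\sigma$, then order $K$ bits are needed for any delay up to $\Gamma$.

## 1 Introduction

Consider a retailer who randomises a promotion and watches for the day on which some group of customers starts to respond differently. The original response is unknown. It has to be learned, and then remembered for as long as the monitoring lasts. We ask how much must be remembered.

The data are $\{(Y_{t,i},X_{t,i},Z_{t,i}):i\le n,\ t\ge1\}$, the outcome, covariates and treatment of subject $i$ at time $t$. The CATE is $\tau_t(x)=E\{Y_{t,i}(1)-Y_{t,i}(0)\mid X_{t,i}=x\}$. Madrid Padilla and Yu (2022), hereafter PY, detect a sup-norm jump $\kappa$ in $\tau_t$ by comparing kernel estimators on two adjacent windows. For independent data and a change at a time of order $\Gamma$, their delay is of order

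$$w_0=\frac{\sigma^2\log\Gamma}{n\kappa^{d+2}}\tag{1}$$

when $w_0\ge1$, and their windows hold about $2nw_0$ observations.

The order of (1) cannot be improved, but the storage can. Binning the covariates at resolution $\kappa$ replaces the windows by about $K=\kappa^{-d}$ counters. Describing a Lipschitz function to accuracy $\kappa$ also takes order $K$ bits, so one might expect this to be the limit. We show that it is not.

Delay lower bounds without memory constraints appear in Lai (1998) and Yu et al. (2020). Chen et al. (2022) design detectors whose storage does not grow with time, and Cao et al. (2019) monitor linear sketches. Lower bounds under memory constraints are known for distribution testing (Diakonikolas et al., 2019) and mean estimation (Wu et al., 2026), among other problems surveyed by Berg et al. (2023). The closest earlier result is the hide-and-seek bound of Shamir (2014); see also Braverman et al. (2016). It says that finding one biased coordinate among $K$ with $S$ bits costs a factor $K/S$. Its null distribution is known, so it does not measure the cost of remembering an unknown null well enough to keep false alarms rare.

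This paper makes three contributions. Firstly, we prove a lower bound on that cost for every $S$-bit detector. When $\sigma^2\ge\kappa^{2-d}$, it is the term $K\log\Gamma/S^{3/2}$, which to our knowledge is new. The main tool is an isoperimetric inequality for norms with small Gaussian mean. Secondly, for independent data and a known propensity score, we construct a detector that attains this term in every dimension, up to logarithmic factors. Thirdly, we show that the saving is lost when the propensity score is only as accurate as PY's threshold requires.

### Notation

We write $\|\cdot\|$, $\|\cdot\|_\infty$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the Euclidean, supremum, operator and Frobenius norms, and $e_j$ for the coordinate vectors. Throughout,

$$K=\kappa^{-d},\qquad L=\log\Gamma,\qquad \lambda=\log K,\qquad \ell=\log(\sigma L/\kappa).$$

Constants $c,C>0$ depend only on $d$ and the constant $c_0$ below.

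## 2 Problem formulation

**Assumption 1 (Model).** Fix $c_0\in(0,1/4]$.

**(a.)** The vectors $(X_{t,i},Z_{t,i},Y_{t,i}(0),Y_{t,i}(1))$ are independent, with laws depending only on $t$. The covariates share an unknown density $g$ on $[0,1]^d$, with $c_0\le g\le1/c_0$.

**(b.)** We observe $Y_{t,i}=Y_{t,i}(Z_{t,i})$, and $Z_{t,i}$ is independent of the potential outcomes given $X_{t,i}$. The propensity score $\pi(x)=\mathbb P(Z_{t,i}=1\mid X_{t,i}=x)$ lies in $[c_0,1-c_0]$.

**(c.)** Every $\tau_t$ is 1-Lipschitz.

**(d.)** For $z\in\{0,1\}$, $E[\exp\{Y_{t,i}(z)^2/\sigma^2\}\mid X_{t,i}]\le3$.

As in PY, the baseline $E\{Y_{t,i}(0)\mid X_{t,i}=x\}$ may be rough in $x$ and may vary with $t$. Here $\sigma$ bounds the baseline as well as the noise.

**Assumption 2 (Change point scenarios).**

**(a.) No change.** $\tau_1=\tau_2=\cdots$.

**(b.) One change.** For some $\Delta\in[\Gamma/2,\Gamma]$, we have $\tau_1=\dots=\tau_\Delta$, $\tau_{\Delta+1}=\tau_{\Delta+2}=\cdots$ and $\|\tau_\Delta-\tau_{\Delta+1}\|_\infty\ge\kappa$.

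**Assumption 3 (Parameter range).** We have $\sigma\ge1$ and $\kappa\le\kappa_0$, and $\Gamma\ge(n\sigma/\kappa)^{C_0}$ is an even integer. Here $\kappa_0$ is a small constant and $C_0$ a large one.

An *$S$-bit detector* reads the observations one at a time and keeps a state in $\{0,1\}^S$. Its next state is any measurable function of its current state, the observation, the observation's index and a random seed independent of the data. One state is an absorbing alarm, and $\widehat\Delta$ is the time point at which it is entered. The detector knows $n,\kappa,\sigma$ and $\Gamma$. It has *delay $w$* if, uniformly over Assumption 1,

$$\mathbb P(\widehat\Delta\le2\Gamma)\le0.05\ \text{ in scenario (a.)},\qquad \mathbb P(\widehat\Delta\le\Delta+w)\ge0.95\ \text{ in scenario (b.)}.\tag{2}$$

Let $w^*(S)$ be the least integer delay of an $S$-bit detector that knows $\pi$.

The first condition in (2) gives an average run length of at least $\Gamma$, and PY obtain their run length bound from a condition of this form. A bound on the mean alone would admit detectors that carry no evidence of a change (Ramdas, 2026).

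## 3 A memory-limited CATE change point detector

Split $[0,1]^d$ into $p=\lceil4\sqrt d/\kappa\rceil^d\asymp K$ equal cubes. For large constants $C_1$ and $C_2$, set

$$\begin{gathered}m=p\wedge\Big\lfloor\frac{S}{C_1\ell}\Big\rfloor,\quad k=\Big\lfloor\sqrt m\wedge\frac pm\Big\rfloor,\quad J=\Big\lceil\frac mk\Big\rceil,\quad v=\Big\lceil\frac p{Jk^2}\Big\rceil,\\ R=\lceil C_2(vL+p\lambda/m)\rceil,\qquad T=R\lceil\sigma^2p/\kappa^2\rceil.\end{gathered}\tag{3}$$

Arrange the cubes into $Jk^2$ *groups* of at most $v$ cubes, some possibly empty. Arrange the groups into $J$ *blocks* of $k^2$ groups. Give each cube an independent $\mathrm{Unif}[-1,1]$ weight, and let $a(x)$ be the weight at $x$.

The variable $\widetilde Y=Y[Z/\pi(X)-(1-Z)/\{1-\pi(X)\}]$ has conditional mean $\tau_t(X)$. Let $V$ be $a(X)\widetilde Y$, truncated to $[-\sigma^2/\kappa,\sigma^2/\kappa]$ and then randomly rounded, without bias, to an adjacent integer. Cut the stream into *phases* of $T$ observations. Each phase defines a vector $\widehat\vartheta\in\mathbb R^{Jk^2}$ by

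$$\widehat\vartheta_b=\frac{1000\,p}{c_0\kappa T}\sum_{\text{phase}}V\,1\{X\in\text{group }b\}.$$

The detector does not store this vector. It stores one block $\widehat\vartheta_I$ and a sketch $A\widehat\vartheta$, where $A$ has $m$ rows and independent uniform $\pm m^{-1/2}$ entries.

Let $r=k/(2\sqrt\lambda)$ and $r'=r(1+\lambda/k)$. Let $\Omega\subset\mathbb R^{k^2}$ be a cube containing the ball of radius $r$ around every possible value of $\widehat\vartheta_I$, and let $\mathrm{vol}_r$ be the volume of such a ball. The seed gives each block an independent *codebook* of $\lceil K\,\mathrm{vol}(\Omega)/\mathrm{vol}_r\rceil$ independent uniform points of $\Omega$. Each point carries an independent uniform *label* of $\lceil4k\lambda\rceil$ bits.

> **Algorithm 1.** Memory-limited CATE change point detector.
>
> 1. In phase 0, store $y_0\leftarrow A\widehat\vartheta$.
> 2. In phase $I=1,\dots,J$, store the label of the first codeword of block $I$ within distance $r$ of $\widehat\vartheta_I$. Store any label if there is no such codeword.
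> 3. Set $I\leftarrow1$. In each later phase, accumulate $A\widehat\vartheta$ and $\widehat\vartheta_I$. At the end of the phase:
>    - (i) Raise the alarm if $\|A\widehat\vartheta-y_0\|>\sqrt{m/\lambda}/12$.
>    - (ii) Raise the alarm unless some codeword $z$ of block $I$ has the stored label and satisfies $\|z-\widehat\vartheta_I\|\le r'$ and $\|z-\widehat\vartheta_I\|_\infty\le2$.
>    - (iii) Let $I$ be the block containing the largest absolute coordinate of $A^\top(A\widehat\vartheta-y_0)$.

**Remark 1.** A projection on $m$ fixed directions keeps, on average, a fraction $m/p$ of the squared length of a one-cube jump. Labels do better, since about $k$ bits guard $k^2$ coordinates. A block must fit in memory, so $k^2\le m$, and about $m$ bits of labels then guard $m^{3/2}$ coordinates. The square-root saving is the phenomenon behind the spherical cubes of Kindler et al. (2008). Hashing a sampled codeword follows Braverman and Rao (2011), and step (iii) is a heavy-hitter search as in Charikar et al. (2002).

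## 4 Optimal detection delay under memory constraints

**Theorem 1.** Let Assumptions 1–3 hold and let $\pi$ be known.

**Case 1. (Upper bound)** If $S\ge C\ell^3$, then Algorithm 1 shows that

$$w^*(S)\le\bigg\lceil\frac{C\sigma^2}{n\kappa^{d+2}}\Big(L+\ell^2\frac KS+\ell^{3/2}\frac{KL}{S^{3/2}}\Big)\bigg\rceil.$$

**Case 2. (Lower bound)** For every $S\ge1$,

$$w^*(S)\ge\frac{c\,\sigma^2}{n\kappa^{d+2}}\bigg[L+\frac1{\lambda^{d+3}}\Big\{\frac KS+\frac{KL}{S^{3/2}+S^2(1\wedge S\kappa^2/\sigma^2)}\Big\}\bigg].$$

The lower bound uses only uniform covariates, $\pi=1/2$, a zero baseline and independent Gaussian noise. It therefore also applies in PY's mixing model. Its first two terms hold even when the pre-change CATE is known to be zero. The third comes from not knowing it.

Up to rounding and powers of $\ell$, the bounds agree in every dimension if $S\le(\sigma/\kappa)^{4/3}$ or $S\ge L^2\wedge K^{2/3}$. When $\sigma^2\ge\kappa^{2-d}$, these ranges cover all $S\ge C\ell^3$.

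**Corollary 2.** In the setting of Theorem 1, suppose $w_0\ge1$. Let $S^*$ be the least $S$ with $w^*(S)\le C'w_0$, for a large constant $C'$. Up to powers of $\ell$,

$$(K/L)\vee K^{1/2}\ \lesssim\ S^*\ \lesssim\ (K/L)\vee K^{2/3}.$$

If $\sigma^2\ge\kappa^{2-d}$, and in particular if $d\le2$, the right-hand side is also a lower bound.

So for $d\le2$ and $L\ge K^{1/3}$, the memory needed is the two-thirds power of the metric entropy of the CATE class. The next result shows that the saving needs both a fixed detection probability and an accurate propensity score.

**Proposition 3.** Let Assumptions 1–3 hold.

**(a.)** Replace $0.95$ in (2) by $1-\beta$, where $1/\Gamma\le\beta\le0.05$. Then every $S$-bit detector has delay

$$w\ge\frac{c\,\sigma^2}{n\kappa^{d+2}}\cdot\frac{K\log(1/\beta)}{S\lambda^{d+1}}.$$

**(b.)** Suppose an $S$-bit detector has delay $w\le\Gamma$ for every $\pi$ with $\|\pi-1/2\|_\infty\le\xi$, where $0<\xi\le1/4$. Then $S\ge cK(1\wedge\sigma\xi/\kappa)^2$.

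PY state their delay with probability $1-\Delta^{-c}$. By (a.), achieving delay $O(w_0)$ at that confidence needs $K$ bits, up to logarithms. For fixed $\sigma$, their threshold also tolerates a propensity error of order $\kappa$. By (b.), that tolerance needs order $K$ bits, even for a very slow detector.

## 5 Conclusion

With a known propensity score, a change in the CATE can be detected at the optimal rate using much less memory than it takes to record the CATE, provided $\log\Gamma$ is large. We have found the trade-off, up to logarithmic factors, when $\sigma^2\ge\kappa^{2-d}$.

Three limitations remain. For $d\ge3$, bounded $\sigma$ and very large $\Gamma$, we have not closed the gap between the bounds. Our upper bound does not cover temporal dependence. Finally, the codebooks are exponentially large, so Algorithm 1 shows what is attainable but is not a practical method.

## A Proofs

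### A.1 Additional notation

Let $G$ be a standard Gaussian vector in $\mathbb R^p$, and let $\gamma$ be the law of $20G$. For laws $P,Q$ and an event $\mathcal E$,

$$\mathrm{KL}(P\|Q)\ge P(\mathcal E)\log\{1/Q(\mathcal E)\}-\log2.\tag{4}$$

If $f_1,\dots,f_{2^S}$ are nonnegative and $b$-Lipschitz, with $Ef_s(G)\le a$, then Gaussian concentration gives

$$E\max_sf_s(G)^2\le C(a^2+b^2S).\tag{5}$$

Given $\rho\in(0,1/2]$, a *channel* is a Markov kernel turning $\rho\theta+G$ into an output $M\in\{0,1\}^S$. Write $q_\theta$ for the law of $M$. We discard outputs that have probability zero for one, and hence every, $\theta$. Let $F(\theta)$ be the matrix with rows $q_\theta(s)^{1/2}E(G\mid M=s)^\top$, so that $\rho^2F^\top F$ is the Fisher information of $M$. Let $\bar F=\int F\,d\gamma$.

### A.2 Proof of Theorem 1, Case 1

**Step 1: Memory and time.** From (3) and $S\ge C\ell^3$,

$$m\ge\lambda^2,\qquad mk\le Jk^2\le2mk\le2p,\qquad v\le\frac{2p}{mk}\le4\Big(1\vee\frac p{m^{3/2}}\Big).\tag{6}$$

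The state consists of the index $I$, at most $10m\lambda$ bits of labels, and at most $3m$ integers of absolute value at most $T(\sigma^2/\kappa+1)\le e^{C\ell}$. It fits in $S$ bits when $C_1$ is large.

By Assumption 3, the $J+1$ training phases end before time $\Gamma/2$. We prove (2) with $w=\lceil3T/n\rceil\le\Gamma$, which by (6) is bounded as claimed. Below, "with high probability" means with probability tending to one, uniformly, as $\kappa_0\to0$.

**Step 2: Concentration.** Let $\zeta_I$ be the codeword chosen for block $I$ minus the training value of $\widehat\vartheta_I$. Whatever that value is, the codeword exists with the same probability, which is at least $1-e^{-K}$. When it exists, $\zeta_I$ is uniform on the ball of radius $r$. Thus the $\zeta_I$ are independent of the data, the weights and the rounding.

Each coordinate of $\zeta_I$ exceeds 1 in absolute value with probability at most $2e^{-k^2/(2r^2)}=2K^{-2}$. With high probability, therefore, all the codewords exist and all $\|\zeta_I\|_\infty\le1$. Also $\|A\|_{\rm op}\le C\sqrt k$ with high probability, by the usual norm bound for random sign matrices. In this step we condition on such $\zeta_I$ and $A$, and on the weights.

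In a phase with constant CATE $\tau$, put

$$\vartheta_b(\tau)=\frac{1000\,p}{c_0\kappa}\int_{\text{group }b}a\tau g,\qquad \varepsilon=\widehat\vartheta-\vartheta(\tau).$$

Only truncation causes bias, so $\|E\varepsilon\|_1\le C(p\sigma/\kappa)e^{-c\sigma^2/\kappa^2}\le\kappa$. Each observation changes one coordinate of $\widehat\vartheta$, by at most $C/R$. Each group has probability at most $v/(c_0p)$, so $\|\mathrm{Cov}(\widehat\vartheta)\|_{\rm op}\le Cv/R$.

We use Talagrand's inequality in the form of Klein and Rio (2005). If $\Sigma$ is a sum of independent centred vectors of norm at most $b$, then with probability at least $1-e^{-x}$,

$$\|\Sigma\|\le2E\|\Sigma\|+C\sqrt{x\|\mathrm{Cov}(\Sigma)\|_{\rm op}}+Cbx.$$

Hence, for a matrix $B$ whose columns have norm at most 1, with probability at least $1-\Gamma^{-3}$,

$$\|B\varepsilon\|\le C\big(\|B\|_{\rm F}\sqrt{v/R}+\|B\|_{\rm op}\sqrt{vL/R}+L/R+\kappa\big).$$

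Apply this to single coordinates, block projections, the rows $\zeta_I^\top$ and $A$. By (3) and (6), we have $vL/R\le1/C_2$, $kv/R\le2/C_2$, $Jk^2v/R\le4m/(C_2\lambda)$ and $k\le m/\lambda$. For large $C_2$ and small $\kappa_0$, we obtain, for all $I$,

$$\|\varepsilon\|_\infty\le\frac1{30},\quad\|\varepsilon_I\|\le\frac{\sqrt k}{30},\quad|\langle\zeta_I,\varepsilon_I\rangle|\le\frac k{30},\quad\|A\varepsilon\|\le\frac{\sqrt{m/\lambda}}{30}.\tag{7}$$

A union bound over at most $\Gamma^2$ events shows that, with high probability, (7) holds in every constant-CATE phase up to time $2\Gamma$.

**Step 3: False alarm control.** Suppose there is no change. By (7), test (i) never fires. Let $z$ be the codeword chosen for block $I$. Then $z-\widehat\vartheta_I$ is $\zeta_I$ plus a difference of two errors satisfying (7). Hence $\|z-\widehat\vartheta_I\|_\infty\le2$ and

$$\|z-\widehat\vartheta_I\|^2\le r^2+\frac{2k}{15}+\frac k{225}\le r^2+\frac k2=r^2\Big(1+\frac{2\lambda}k\Big)\le r'^2.$$

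So test (ii) never fires either.

**Step 4: Detection delay control.** On some cube, $\tau_{\Delta+1}-\tau_\Delta$ has constant sign and absolute value at least $\kappa/2$. The weight of that cube enters one coordinate of $\delta=\vartheta(\tau_{\Delta+1})-\vartheta(\tau_\Delta)$ with a coefficient of size at least 500. Thus $\|\delta\|_\infty\ge5$ with probability at least $0.99$.

Define all statistics as if no alarm had been raised, since an earlier alarm only helps. Let $u$ be the value of $\widehat\vartheta$ in the first full post-change phase minus its value in phase 0. Then $u$ is independent of $A$, and (7) gives $\|u-\delta\|_\infty\le1/15$. By the inequalities of Chebyshev and Hoeffding, with high probability,

$$\|Au\|\ge\|u\|/2,\qquad\|A^\top Au-u\|_\infty\le3\|u\|\sqrt{\lambda/m}.$$

If test (i) does not fire, it follows that $\|A^\top Au-u\|_\infty\le1/2$. Step (iii) then selects a coordinate $b$ with $|\delta_b|\ge5-2(1/2+1/15)>3.8$. In the next phase, the chosen codeword of that block differs from $\widehat\vartheta_I$ by more than $3.8-1-1/15>2$ in coordinate $b$. It therefore fails the condition in (ii).

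The selected block and $\widehat\vartheta_I$ do not depend on the codebooks. The probability that another codeword lies within $r'$ and has the stored label is thus at most

$$2K(r'/r)^{k^2}2^{-4k\lambda}\le2Ke^{k\lambda}2^{-4k\lambda}\le2K^{-0.7}.$$

The alarm is raised within $3T$ observations of the change with probability at least $0.95$. ∎

### A.3 Proof of Theorem 1, Case 2

The symbols $p$ and $R$ are redefined in this proof. Fix an $S$-bit detector with delay $w$. By Assumption 3, we may suppose that $w\le\sqrt\Gamma$. Take uniform covariates, $\pi=1/2$ and $Y(z)=z\tau(X)+\epsilon(z)$, with independent $\mathcal N(0,\sigma^2/16)$ errors.

**Step 1: The first term.** There are at least $\sqrt\Gamma/2$ disjoint windows $(\Delta,\Delta+w]$ with $\Delta\in[\Gamma/2,\Gamma]$. So for any mixture of no-change laws, one such $\Delta$ satisfies

$$\mathbb P(\Delta<\widehat\Delta\le\Delta+w)\le0.1\,\Gamma^{-1/2}.\tag{8}$$

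Apply this to $\tau=0$, and compare with a change to a cone of height and radius $\kappa$. Under that change the event in (8) has probability at least $0.9$. The divergence up to time $\Delta+w$ is at most $Cnw\kappa^{d+2}/\sigma^2$. By (4),

$$nw\ge c\sigma^2KL/\kappa^2\ge K.\tag{9}$$

**Step 2: Reduction to channels.** Split $[0,1]^d$ into $p=\lfloor(82\kappa\sqrt\lambda)^{-1}\rfloor^d\asymp K\lambda^{-d/2}$ equal cubes. Let $\psi_l$ be the cone of height 1 on the ball inscribed in cube $l$. The function $\tau_\theta=\kappa\sum_l\theta_l\psi_l$ satisfies Assumption 1 whenever $\|\theta\|_\infty\le41\sqrt\lambda$.

Let $\omega$ consist of the seed and all covariates and treatments. Its law does not depend on $\theta$. Cut the $nw$ observations after $\Delta$ into $\lceil nw/p\rceil$ consecutive batches of size at most $p$. A batch is one *round* if no cube holds more than $\lambda$ of its covariates. Otherwise each of its observations is a round. The second case has probability at most $p/\lceil\lambda\rceil!\le1/p$. By (9), the number $R$ of rounds satisfies $ER\le4nw/p$.

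Given $\omega$, the outcomes of a round in cube $l$ are Gaussian with mean linear in $\theta_l$. Their Fisher information is at most

$$\rho^2=16\lambda\kappa^2/\sigma^2.$$

They can therefore be generated from $\rho\theta_l+G_l$ without knowing $\theta$. If round $i$ starts in state $s$, the state at its end is thus the output of a channel, whose matrix we denote by $F_{i,s}$.

**Step 3: The second term.** This step is the hide-and-seek argument of Shamir (2014). Let $P_0$ be the joint law of $\omega$, the state at $\Delta$ and the end-of-round states when $\theta=0$ throughout. Let $P_j$ be their law when $\theta$ changes from $0$ to $e_j$.

If the miss probability is at most $\beta\le0.05$, then (4) gives $\mathrm{KL}(P_0\|P_j)\ge\frac12\log(1/\beta)$. Since $pe^{-c/\rho^2}\le\rho^2$, the chain rule and Lemma 5(d) give $\sum_j\mathrm{KL}(P_0\|P_j)\le C\rho^2S\,ER$. Therefore

$$nw\ge\frac{cp^2\log(1/\beta)}{\rho^2S}.\tag{10}$$

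**Step 4: Many CATEs share a state.** Draw the pre-change parameter $\theta$ from $\gamma$, and call it admissible if $\|\theta\|_\infty\le40\sqrt\lambda$. Choose $\Delta$ to satisfy (8) under $\gamma$ conditioned on admissibility. Let $M_0$ be the state at time $\Delta$. Given $(\omega,M_0)$, let $\alpha(x)$ be the probability of being in the alarm state at time $\Delta+w$ when the later data have parameter $x$. Put

$$\epsilon_*(\theta)=\frac1R\sum_i\max_s\|F_{i,s}(\theta)-\bar F_{i,s}\|_{\rm op}^2.$$

Call $(\theta,\omega,M_0)$ *good* if:

1. $\theta$ is admissible and $M_0$ is not the alarm;
2. $\alpha(\theta)\le\Gamma^{-1/2}$;
3. $p^{-1}\sum_j\{1-\alpha(\theta+e_j)\}\le1/4$;
4. $R\le40nw/p$ and $\epsilon_*(\theta)\le C\rho^2S\lambda$.

Condition 1 fails with probability at most $0.1$. By Markov's inequality with (8) and (2), the probabilities that condition 1 holds while 2 or 3 fails are at most $0.1$ and $0.2$, respectively. By Step 2 and Lemma 5(b), condition 4 fails with probability at most $0.2$.

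So for some $\omega$, which we now fix, the triple is good with conditional probability at least $0.4$. There is then a state $s_0$ such that

$$\mathcal A=\{\theta:(\theta,\omega,s_0)\text{ is good}\}\quad\text{has}\quad\gamma(\mathcal A)\ge0.4\cdot2^{-S}\ge e^{-2S}.$$

**Step 5: The third term.** Define

$$N_0(h)^2=\frac1R\sum_i\max_s\|\bar F_{i,s}h\|^2,\qquad\eta=1\wedge(S^{-1/2}+\rho^2S\lambda),\qquad N=N_0+\sqrt\eta\,\|\cdot\|.$$

By Lemma 5(a) and (5), the seminorm $N_0$ satisfies $N_0\le\|\cdot\|$ and $EN_0(G)^2\le CS$.

Let $\theta\in\mathcal A$. By condition 3, at least $p/2$ indices $j$ have $\alpha(\theta+e_j)\ge1/2$. Take such a $j$ and any $\theta'\in\mathcal A$, and put $h=\theta+e_j-\theta'$. Let $\mathcal P_x$ be the law of the end-of-round states, started from $s_0$, under parameter $x$. By condition 2 and (4),

$$\mathrm{KL}(\mathcal P_{\theta'+h}\|\mathcal P_{\theta'})\ge L/5.$$

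If $N(h)\le1$, this divergence is also at most $CR\rho^2N(h)^2$. When $\eta=1$, this follows from the data processing bound $R\rho^2\|h\|^2/2$. When $\eta<1$, we have $\|h\|^2\le1/\eta\le\sqrt S$, so $\rho^2\|h\|^2\le\eta<1$. The chain rule, Lemma 5(c) and condition 4 then bound the divergence by

$$R\rho^2\{4N_0(h)^2+4\epsilon_*(\theta')\|h\|^2+2\rho^2\|h\|^4\}\le CR\rho^2N(h)^2.$$

Hence $\theta+e_j$ is at $N$-distance at least $\delta$ from $\mathcal A$, where $\delta^2=1\wedge\{cL/(R\rho^2)\}$. Lemma 4 gives $p\delta^2\le C(S^{3/2}+\eta S^2)\le C\eta S^2$. If $\delta<1$, condition 4 yields

$$nw\ge\frac{cp^2L}{\rho^2\eta S^2}.\tag{11}$$

If $\delta=1$, then $p\le C\eta S^2$, and (11) follows from (9).

Finally, $p^2/\rho^2\asymp\sigma^2K^2/(\kappa^2\lambda^{d+1})$ and $\eta S^2\le S^{3/2}+C\lambda^2S^2(1\wedge S\kappa^2/\sigma^2)$. Combining (9), (10) and (11) completes the proof. ∎

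### A.4 Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2.* For the upper bound, take $S=\lceil C\ell^3\{(K/L)\vee K^{2/3}\}\rceil$ in Case 1. For the lower bound, each term in the square bracket of Case 2 must be $O(L)$. The last denominator is at most $2S^2$. If $\sigma^2\ge\kappa^{2-d}$, it is also at most $S^{3/2}+S^3/K$. ∎

*Proof of Proposition 3.* Part (a.) is (10).

For (b.), we use the following theorem of Bar-Yossef et al. (2004). Two parties hold $x,y\in\{0,\dots,q\}^p$, with $q\ge2$. Any randomised protocol that distinguishes $\|x-y\|_\infty\le1$ from $\|x-y\|_\infty=q$, with error at most $0.1$, uses at least $cp/q^2$ bits. Their bound is on information cost, so it allows public coins.

Take $q=\lceil\kappa/(\sigma\xi)\rceil+1$ and $p\asymp K$ disjoint cones $\psi_l$ of height 1 and radius $\kappa$. Put $\tau^x=\kappa\sum_lx_l\psi_l/q$. Let $P_{x,y}$ have uniform covariates, $\pi=1/2$, outcomes in $\{\pm\sigma\}$ and a zero baseline. Its CATE is $\tau^x$ up to time $\Gamma$ and $\tau^y$ afterwards. If $\|x-y\|_\infty=q$, then $P_{x,y}(\widehat\Delta\le2\Gamma)\ge0.95$.

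If $\|x-y\|_\infty\le1$, then $\|\tau^y-\tau^x\|_\infty\le\sigma\xi$. We imitate $P_{x,y}$ without a change, using a rough mixture in the manner of Robins and Ritov (1997). Let $\varsigma(\cdot)$ take independent random signs on the cells of a fine grid. Keep the CATE equal to $\tau^x$ and the outcomes in $\{\pm\sigma\}$, and set

$$\pi=\tfrac12+\xi\varsigma,\qquad\text{baseline}=1\{t>\Gamma\}\,(\varsigma+2\xi)\,\frac{\tau^y-\tau^x}{4\xi}.$$

Both conditional means lie in $[-\sigma,\sigma]$, so each choice of signs gives a valid no-change law.

If the grid is fine enough, the first $2n\Gamma$ covariates fall in distinct cells with probability at least $0.99$. On that event their signs are independent. Averaging over the signs makes $Z$ a fair coin, with $E(\varsigma\mid Z)=2\xi(2Z-1)$. After time $\Gamma$, the control mean is then $0$ and the treated mean is $\tau^y$. Since outcomes are binary, the conditional law of the data is the same as under $P_{x,y}$. Hence $P_{x,y}(\widehat\Delta\le2\Gamma)\le0.06$.

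The first party can now simulate the detector up to time $\Gamma$ and send its state to the second, who finishes the run. This is an $S$-bit protocol, so $S\ge cp/q^2$. ∎

## B Technical details

The first lemma says that a large set cannot be far from most of its coordinate shifts in a norm of small Gaussian mean. The use of Gaussian width to limit what gradients can do was suggested by Eldan (2018).

**Lemma 4.** Let $N_0\le\|\cdot\|$ be a seminorm on $\mathbb R^p$ with $EN_0(G)^2\le W^2$, where $W\ge1$. Let $N=N_0+\sqrt\eta\,\|\cdot\|$, where $0<\eta\le1$. Let $\gamma(\mathcal A)\ge e^{-H}$, where $H\ge1$, and write $D$ for the $N$-distance to $\mathcal A$. Suppose every $\theta\in\mathcal A$ has $D(\theta+e_j)\ge\delta>0$ for at least $p/2$ indices $j$. Then

$$p\delta^2\le C(HW+\eta H^2).$$

*Proof.* Since $\delta\le N(e_j)\le2$, we may assume that $H\le p/2$. We build a vector field with large divergence near $\mathcal A$ and small $N$-norm, and then integrate by parts.

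**Step 1: A field with large divergence.** Let $f=D\wedge\delta$, which is 2-Lipschitz, and let $y_j(x)=\int_0^1f(x+te_j)\,dt$. Then $\|y\|\le\delta\sqrt p$ and, almost everywhere, $\|\nabla y\|_{\rm F}\le2\sqrt p$.

For any $\theta\in\mathcal A$, at least $p/2$ indices satisfy $f(x+e_j)\ge\delta-N(x-\theta)$. Therefore

$$\operatorname{div}y(x)=\sum_j\{f(x+e_j)-f(x)\}\ge\frac{p\delta}2-\frac{3p}2D(x).\tag{12}$$

**Step 2: Shrinking the field.** Put $b=p\delta^2/(24W)^2$ and

$$\Pi(z)=\arg\min_u\{\|z-u\|^2+bN_0(u)^2\},\qquad\Phi(y)=E\,\Pi(y+24G).$$

The proximal map $\Pi$ is odd, is 1-Lipschitz and is the gradient of a convex function. So $\Phi$ is smooth, $\|\Phi(y)\|\le\|y\|$ and $0\preceq\nabla\Phi\preceq\mathrm{Id}$.

Let $\|y\|\le\delta\sqrt p$, $z=y+24G$ and $u=\Pi(z)$. Comparing $u$ with the candidate $24G$ gives $bN_0(u)^2\le p\delta^2+24^2bN_0(G)^2$. Hence $EN_0(u)^2\le(34W)^2$, and so $N_0\{\Phi(y)\}\le34W$.

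The residual $z-u$ is a subgradient of $bN_0^2/2$ at $u$, so $\langle z-u,G\rangle\le bN_0(u)N_0(G)$. Gaussian integration by parts now gives

$$\|\mathrm{Id}-\nabla\Phi(y)\|_{\rm F}^2\le\operatorname{tr}\{\mathrm{Id}-\nabla\Phi(y)\}=\frac{E\langle z-u,G\rangle}{24}\le\frac{34bW^2}{24}\le\frac{p\delta^2}{400}.$$

By the Cauchy–Schwarz inequality, the field $\Psi=\Phi\circ y$ satisfies

$$\operatorname{div}\Psi\ge\operatorname{div}y-\frac{p\delta}{10},\qquad\|\Psi\|\le\delta\sqrt p,\qquad N(\Psi)\le34W+\delta\sqrt{\eta p}.\tag{13}$$

**Step 3: Integration by parts.** Let $d\nu\propto e^{-20HD/\delta}\,d\gamma$. The normalising constant is at least $\gamma(\mathcal A)$, so

$$\mathrm{KL}(\nu\|\gamma)+(20H/\delta)E_\nu D\le H.$$

Thus $E_\nu D\le\delta/20$. The Gaussian transport inequality also gives $E_\nu\|x\|\le20(\sqrt p+\sqrt{2H})\le40\sqrt p$.

The field $\Psi$ is bounded and Lipschitz, and $\langle\Psi,\nabla D\rangle\le N(\Psi)$ almost everywhere. By (12) and (13),

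$$0.3\,p\delta\le E_\nu\operatorname{div}\Psi=E_\nu\Big\langle\Psi,\frac{20H}\delta\nabla D+\frac x{400}\Big\rangle\le\frac{20H}\delta(34W+\delta\sqrt{\eta p})+0.1\,p\delta.$$

So $p\delta^2\le3400HW+100H\sqrt{\eta\,p\delta^2}$, which implies the claim. ∎

**Lemma 5.** Let $p\ge2$. Channels have the following properties.

**(a)** $\|F(\theta)\|_{\rm op}\le1$ and $\|F(\theta)\|_{\rm F}^2\le CS$. The same bounds hold for $\bar F$.

**(b)** For any $2^S$ channels, $\int\max_s\|F_s-\bar F_s\|_{\rm op}^2\,d\gamma\le C\rho^2S\log p$.

**(c)** If $\rho\|h\|\le1$, then $\mathrm{KL}(q_{\theta+h}\|q_\theta)\le2\rho^2\|F(\theta)h\|^2+2\rho^4\|h\|^4$.

**(d)** $\sum_j\mathrm{KL}(q_0\|q_{e_j})\le C\rho^2S+Cpe^{-c/\rho^2}$.

*Proof.* Let $\Xi$ be a vector with independent, centred, $C$-sub-Gaussian coordinates, and let $\chi$ be a scalar random variable. The direction of $E(\chi\Xi\mid M)$ takes at most $2^S$ values. Let $\Xi^*$ be the maximum of $|\langle u,\Xi\rangle|$ over these unit vectors $u$. Then

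$$\|E(\chi\Xi\mid M)\|\le E(|\chi|\,\Xi^*\mid M),\qquad E(\Xi^*)^4\le CS^2.\tag{14}$$

In particular, $U=E(G\mid M)$ satisfies $E\|U\|^4\le CS^2$.

**(a)** We have $\|Fh\|^2=E\langle U,h\rangle^2\le\|h\|^2$ and $\|F\|_{\rm F}^2=E\|U\|^2\le CS$. Convexity passes both bounds to $\bar F$.

**(b)** Differentiating the Gaussian density gives $\partial_lF=\rho B_l$. Here $B_l$ has rows $q_\theta(s)^{1/2}(Q_se_l)^\top$, and

$$Q=Q_M=E(GG^\top-\mathrm{Id}\mid M)-\tfrac12UU^\top.$$

For unit vectors $h$ and $u$, Jensen's and Hölder's inequalities together with (14) give

$$E(u^\top Qh)^2\le9,\qquad E\|Qh\|^2\le CS.$$

The first bound says that $u\mapsto\|\sum_lu_lB_l\|_{\rm op}$ is 3-Lipschitz. The second says that $\|\sum_lB_l^\top B_l\|_{\rm op}\le CS$.

By duality, $\|\sum_lB_lB_l^\top\|_{\rm op}$ is the supremum of $E\langle\Lambda,Q\rangle^2$ over matrices with $\|\Lambda\|_{\rm F}=1$. For such $\Lambda$,

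$$E\langle\Lambda,Q\rangle^2\le2\operatorname{Var}(G^\top\Lambda G)+\tfrac12\big(E\|U\|^4\,E\|\Lambda G\|^4\big)^{1/2}\le CS.$$

For $d_1\times d_2$ matrices, Theorem 4.1.1 of Tropp (2015) gives $E\|\sum_lG'_lB_l\|_{\rm op}\le\{2\mathsf v\log(d_1+d_2)\}^{1/2}$. Here $G'$ is standard Gaussian and $\mathsf v$ is the larger of the two operator norms just bounded. The columns of all the $B_l$ span at most $p^2$ dimensions, so we may take $d_1\le p^2$. By (5), for every $\theta$,

$$E\max_s\|\partial_{20G'}F_s(\theta)\|_{\rm op}^2\le C\rho^2S\log p.$$

Pisier's (1986) inequality states that $E\varphi\{f(\theta)-Ef(\theta)\}\le E\varphi\{\frac\pi2\partial_{\theta'}f(\theta)\}$ for smooth vector-valued $f$, convex $\varphi$ and independent $\theta,\theta'\sim\gamma$. Applying it to $f=(F_s)_s$, with $\varphi$ the largest squared operator norm, proves (b).

**(c)** Put $x=\rho^2\|h\|^2$. The likelihood ratio of $M$ is $E(e^{\rho\langle h,G\rangle-x/2}\mid M)$, and

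$$E\big(e^{\rho\langle h,G\rangle-x/2}-1-\rho\langle h,G\rangle\big)^2=e^x-1-x\le x^2.$$

So the $\chi^2$ divergence, which bounds the Kullback–Leibler divergence, is at most $2\rho^2E\langle U,h\rangle^2+2x^2$.

**(d)** Let $\chi_j=(e^{\rho G_j-\rho^2/2}-1)/\rho$ and $\phi_j=1+\rho E(\chi_j\mid M)$, with $\theta=0$. The $j$th divergence equals $E(\phi_j-1-\log\phi_j)$. For all $\phi>0$,

$$\phi-1-\log\phi\le(\phi-1)^2+2(-\log\phi-1/3)_+.$$

By Jensen's inequality, the last term has mean at most $2E(\rho^2/2-\rho G_j-1/3)_+\le Ce^{-c/\rho^2}$.

Let $\Xi_j$ be the centred version of $\chi_j1\{|G_j|\le1/\rho\}$. These variables are independent and $C$-sub-Gaussian, and $E(\chi_j-\Xi_j)^2\le Ce^{-c/\rho^2}$. By (14), $\sum_jE(\phi_j-1)^2\le C\rho^2S+Cpe^{-c/\rho^2}$, which proves (d). ∎
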